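\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\cG}{\mathscr G}
\newcommand{\cH}{\mathcal H}
\newcommand{\rd}{\mathrm d}

\title{Singular Inventory Control with Smooth Ambiguity:\\ The Critical Tail Exponent of the Prior is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the Gaussian prior can be relaxed in the smooth ambiguity inventory model of Archankul and Thijssen (2025). We take a Brownian inventory with unknown drift $\theta$, a finite horizon, piecewise linear holding costs and untruncated Bayesian beliefs. For every prior with a finite mean, we prove that the optimal cost is finite at some positive level of ambiguity aversion if and only if $\exp(\lambda|\theta|^{3/2})$ is integrable for some $\lambda>0$. We locate the ambiguity aversion at which all policies become infinitely costly, up to a universal factor. When both tails decay like $\exp(-\lambda|\theta|^p)$ with $1<p<2$, we obtain sharp constants. For $p<3/2$, the discrete-time cost is finite for every step $h$ but diverges like $h^{-1/(p-1)}$, so it has no finite continuous-time limit. For $p=3/2$, the breakdown point is given by a deterministic variational problem. For $p>3/2$, the cost grows like $\gamma^{1/(2p-3)}$ in the ambiguity aversion $\gamma$.

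\medskip
\noindent\emph{Keywords:} Inventory Model, Singular Control, Smooth Ambiguity, Bayesian Learning, Breakdown Point
\end{abstract}

\section{Introduction}

In this paper, we determine which priors are compatible with singular inventory control under smooth ambiguity. A decision-maker (DM) observes a Brownian inventory with unknown drift $\theta$, learns by Bayes' rule, and restocks or offloads at a proportional cost. At each instant the DM guards against errors in the current posterior, to a degree measured by the ambiguity aversion $\gamma$. \citet{AT} formulate this problem for a Gaussian prior and describe its cost by a quadratic backward stochastic differential equation (BSDE). Their theory can extend to another prior only if some policy still has finite cost. We show that this holds for some tails heavier than Gaussian, and fails for some tails lighter than exponential. The dividing line is $\exp(-|\theta|^{3/2})$.

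Two-sided singular control of Brownian motion is treated by \citet{HT} and \citet{Kar}, and \citet{FFR} add a two-valued trend that must be learned. Smooth ambiguity is due to \citet{KMM05,KMM09}. Its effect disappears as periods shrink \citep{Ski}, unless ambiguity aversion is scaled inversely with the period length \citep{GL,HS,HM}. \citet{AT} adopt this scaling, and the thesis of \citet{Arc} also studies singular control under smooth ambiguity with a finite-state hidden variable.

It is well known that tails can make a criterion infinite. \citet{Gew} and \citet{Wei} show this for expected utility with parameter uncertainty, and risk-sensitive control has a breakdown point \citep{Whi}. For recursive ambiguity preferences with learning, \citet{Chr} proves existence under thin-tail conditions, with the period length held fixed. In continuous time, \citet{BCMZ} apply smooth ambiguity once, at the initial date, and assume a sub-Gaussian prior. \citet{Au} finds a critical ambiguity level in a different robust Bayesian problem, where it is governed by the prior mass near zero. To our knowledge, no tail threshold has been identified for the recursive criterion in continuous time. A natural guess is that finite exponential moments of all orders suffice, because costs grow linearly. Another is that Gaussian tails are necessary, because heavier tails make the driver superquadratic at time zero, and superquadratic BSDEs can be ill-posed \citep{DHB}. Both guesses turn out to be wrong.

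Our contribution has two parts. We use the arithmetic Brownian inventory and piecewise linear holding costs of \citet[Section 7]{AT}. Let $\gamma^*$ be the ambiguity aversion above which every policy has infinite cost. Theorem~\ref{thm:general} determines $\gamma^*$ within a factor of $27$ for every prior with a finite mean. In particular, $\gamma^*>0$ exactly when $\exp(\lambda|\theta|^{3/2})$ is integrable for some $\lambda>0$, and $\gamma^*=\infty$ exactly when it is integrable for all $\lambda$. Theorem~\ref{thm:regular} gives sharp constants below, at and above the critical exponent when both tails decay like $\exp(-\lambda|\theta|^p)$, $1<p<2$. For the baseline parameters of \citet{AT}, a prior with exponent $3/2$ and the same variance as their Gaussian has $11<\gamma^*<31$, whereas their computations go up to $\gamma=40$.

One modelling difference matters. \citet{AT} reflect the posterior mean at the ends of a confidence interval, on the grounds that large deviations of the belief are unlikely. We keep the Bayesian posterior itself, and our results do not contradict theirs. They show that, for heavier tails, the unlikely beliefs can decide whether the cost is finite.

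The paper is organised as follows. Sections~\ref{sec:model} and~\ref{sec:opt} set up the model and the criterion. Section~\ref{sec:heur} explains the exponent informally. Section~\ref{sec:general} treats arbitrary priors, and Section~\ref{sec:regular} derives the sharp constants. Section~\ref{sec:cs} gives comparative statics, and Section~\ref{sec:end} concludes.

\section{Model formulation}\label{sec:model}

Fix $T<\infty$. Let $Y$ be the coordinate process on the continuous paths on $[0,T]$ starting at zero. Under $\Pp^\theta$, the process $Y_t-\theta t$ is a standard Brownian motion. The DM has a \emph{prior} $\pi$ on $\mathbb R$ with $\int|\theta|\,\rd\pi<\infty$, and we put $\Pp\triangleq\int\Pp^\theta\pi(\rd\theta)$. These measures on paths are all equivalent, and $(\cG_t)$ denotes the augmented filtration of $Y$. The posterior at time $t$ is $\pi_{t,Y_t}$, where
\[
\pi_{t,y}(\rd\theta)\triangleq e^{\theta y-\theta^2t/2-G(t,y)}\pi(\rd\theta),
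\qquad
G(t,y)\triangleq\log\int e^{\theta y-\theta^2t/2}\pi(\rd\theta).
\]
For $t>0$, the function $G$ is finite, smooth and convex in $y$, and $M\triangleq\partial_yG$ is the posterior mean.

A \emph{control policy} is a pair $A=(L,U)$ of finite, adapted, right-continuous, non-decreasing processes with $L_{0-}=U_{0-}=0$. The inventory and its discounted cost are
\begin{align*}
X_t&\triangleq x+at+bY_t+L_t-U_t,\\
K^A&\triangleq\int_0^Te^{-\rho t}f(X_t)\,\rd t+\int_{[0,T]}e^{-\rho t}(\ell\,\rd L_t+u\,\rd U_t).
\end{align*}
Here $f(x)=\check c\,x^-+\hat c\,x^+$, $x,a\in\mathbb R$, and $b,\rho,\ell,u,\check c,\hat c>0$. We measure the tails of the prior by
\[
\lambda_\pm\triangleq\sup\Big\{\lambda\ge0:\int\exp\big(\lambda(\theta^\pm)^{3/2}\big)\pi(\rd\theta)<\infty\Big\}\in[0,\infty].
\]

Replacing $(\theta,Y_t)$ by $(\theta-m,Y_t-mt)$ changes $a$ but affects neither $\lambda_\pm$ nor the criteria below. In the proofs we therefore take $\pi$ to have mean zero. The letter $C$ denotes finite constants that may depend on the model and on auxiliary parameters such as $\epsilon$. They never depend on the policy, the path, the time step or the scale $R$ used below. They depend on $\gamma$ only in the proof of Theorem~\ref{thm:regular}(i).

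\section{Optimisation problem under ambiguity}\label{sec:opt}

Fix $\gamma>0$. For $h=T/N$, let $t_j\triangleq jh$ and $w_j\triangleq\int_{t_j}^{t_{j+1}}e^{-\rho t}\rd t$. The recursion of \citet{KMM09}, scaled as in \citet{HS} and written in time-zero units, is $K_N\triangleq K^A$ and
\begin{equation}\label{eq:rec}
K_j\triangleq\frac{w_j}{\gamma}\log\int\exp\Big(\frac{\gamma}{w_j}\E^\theta[K_{j+1}\mid\cG_{t_j}]\Big)\pi_{t_j,Y_{t_j}}(\rd\theta).
\end{equation}
The \emph{discrete-time value} is $V_h\triangleq\inf_AK_0\in[0,\infty]$.

In continuous time, the ambiguity term in the driver of \citet[proof of Theorem 1]{AT} is
\[
\frac1\gamma\log\int e^{\gamma z(\theta-M(t,y))}\pi_{t,y}(\rd\theta)
=\sup_{v\in\mathbb R}\Big\{z\big(v-M(t,y)\big)-\frac1\gamma I(t,y,v)\Big\},
\]
where
\begin{equation}\label{eq:I}
I(t,y,v)\triangleq\sup_{z\in\mathbb R}\{zv-G(t,y+z)+G(t,y)\}\ge0 .
\end{equation}
For a Gaussian posterior with variance $S_t$, this term equals $\gamma S_tz^2/2$. Since we cannot presuppose that the BSDE is solvable, we define the cost by its dual formula, as in \citet{DHB}.

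A \emph{scenario} is a probability $\Q\ll\Pp$ under which $Y_t=\int_0^t\eta_s\rd s+W_t$, with $\eta$ progressively measurable and $W$ a $(\cG_t)$-Brownian motion. We require that $\int_0^T|\eta_t|\rd t$ and the \emph{penalty}
\[
\Psi\triangleq\int_0^Te^{-\rho t}I_t\,\rd t,\qquad I_t\triangleq I(t,Y_t,\eta_t),
\]
be $\Q$-integrable. The \emph{value} and the \emph{breakdown point} are
\[
V\triangleq\inf_A\sup_\Q\E^\Q\big[K^A-\Psi/\gamma\big],
\qquad
\gamma^*\triangleq\sup\{\gamma>0:V<\infty\},
\]
with $\sup\varnothing=0$. Note that $V$ is non-decreasing in $\gamma$.

We write $\cH$ for relative entropy and use the Gibbs inequality
\begin{equation}\label{eq:gibbs}
\log\int e^\phi\,\rd\mu\ge\int\phi\,\rd\nu-\cH(\nu\mid\mu).
\end{equation}
For bounded $\phi$, it is an equality at $\rd\nu\propto e^\phi\rd\mu$. The next lemma lets us prove lower bounds for $V_h$ and upper bounds for $V$, and so treat both criteria together.

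\begin{lemma}[Comparison of Criteria]\label{lem:compare}
For every $h$, we have $V_h\le V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Fix $A$. By monotone convergence, it suffices to run \eqref{eq:rec} from a bounded truncation of $K^A$. Let $\nu_j$ attain equality in \eqref{eq:gibbs} at step $j$. Its density with respect to $\pi_{t_j,Y_{t_j}}$ is bounded. At each $t_j$, draw a drift $\theta_j$ from $\nu_j$ and keep it until $t_{j+1}$. The resulting law $\Q$ of $Y$ has a bounded density with respect to $\Pp$, each $\theta_j$ is integrable, and
\begin{equation}\label{eq:dual}
K_0\le\E^\Q\Big[K^A-\frac1\gamma\sum_{j<N}w_j\,\cH(\nu_j\mid\pi_{t_j,Y_{t_j}})\Big].
\end{equation}

For $t\in(t_j,t_{j+1})$, let $\tilde\nu_t$ be the law of $\theta_j$ given $\cG_t$, and let $\eta_t$ be its mean. By the innovation theorem \citep[Theorem 7.12]{LS}, $Y-\int\eta\,\rd t$ is a $\Q$-Brownian motion. Given $\cG_{t_j}$, compare the joint laws of the drift and the path on $[t_j,t]$ that arise from $\nu_j$ and from $\pi_{t_j,Y_{t_j}}$. Their relative entropy is $\cH(\nu_j\mid\pi_{t_j,Y_{t_j}})$, because the law of the path given the drift is the same in both. Applying \eqref{eq:gibbs} to linear $\phi$, and then the chain rule with the path conditioned on first, we obtain
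\begin{equation}\label{eq:chain}
\E^\Q I_t\le\E^\Q\cH(\tilde\nu_t\mid\pi_{t,Y_t})\le\E^\Q\cH(\nu_j\mid\pi_{t_j,Y_{t_j}}).
\end{equation}
Thus $\Q$ is a scenario and $K_0\le\E^\Q[K^A-\Psi/\gamma]$.
\end{proof}

A surplus unit arriving at time $t$ can be offloaded or held until $T$, and a missing unit can be ordered or left outstanding. The cheaper options cost
\[
q_+(t)\triangleq\min\Big\{ue^{-\rho t},\ \hat c\int_t^Te^{-\rho s}\rd s\Big\},
\qquad
q_-(t)\triangleq\min\Big\{\ell e^{-\rho t},\ \check c\int_t^Te^{-\rho s}\rd s\Big\}.
\]
We call $\Pi_\pm\triangleq b\int_0^Tq_\pm\,\rd t$ the \emph{marginal costs of drift}, and put $\Pi\triangleq\max\{\Pi_+,\Pi_-\}$.

\begin{lemma}[Linear Bounds]\label{lem:linear}
For every policy $A$ and both signs,
\begin{equation}\label{eq:low}
K^A\ge\pm b\int_0^T(-\dot q_\pm(t))\,Y_t\,\rd t-C .
\end{equation}
Moreover, there is a policy $A^\circ$ such that, in every scenario,
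\begin{equation}\label{eq:up}
\E^\Q K^{A^\circ}\le C+\E^\Q\Sigma,
\qquad
\Sigma\triangleq b\int_0^T(q_+\eta^++q_-\eta^-)\,\rd t .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
There are times $t_\pm\in[0,T)$ such that $q_\pm$ equals the first expression in its definition before $t_\pm$, and the second afterwards. If $t_+>0$, then $\rho u\le\hat c$. Hence $0\le-\dot q_+\le\hat c\,e^{-\rho t}$ in all cases. Multiply $x+at+bY_t\le X_t^++U_t$ by $-\dot q_+$ and integrate. Since $\int(-\dot q_+)U\,\rd t=\int q_+\rd U$, this gives \eqref{eq:low} with the upper sign. The other sign is symmetric.

Let $r\triangleq|x|+1$. The policy $A^\circ$ reflects $X$ downwards at $r$ until $t_+$, and upwards at $-r$ until $t_-$. Take a convex $\chi\in C^2$ with $\chi(z)=z^+$ for $|z|\ge1$, and set $\psi(t,z)\triangleq q_+(t)\chi(z)+q_-(t)\chi(-z)$. Along the controlled path, $-\partial_t\psi\ge e^{-\rho t}f(X_t)-C$. Also, $\partial_z\psi=ue^{-\rho t}$ when $U$ increases, and $\partial_z\psi=-\ell e^{-\rho t}$ when $L$ increases. As $\psi(T,\cdot)=0$ and the first two space derivatives are bounded, It\^o's formula gives
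\[
K^{A^\circ}\le C+b\int_0^T\partial_z\psi(t,X_t)\,\rd Y_t .
\]
Now \eqref{eq:up} follows from $-q_-\le\partial_z\psi\le q_+$.
\end{proof}

Taking $\Q=\Pp$ shows that the ambiguity-neutral cost is always finite.

\section{Heuristic derivation of the critical exponent}\label{sec:heur}

Suppose that the prior gives mass $e^{-\lambda R^p}$ to drifts near a large level $R$. A scenario that imposes such a drift for a time $\tau$ pays at most about $\tau\lambda R^p/\gamma$. Meanwhile, the observations build up a log-likelihood ratio of order $\tau R^2$ in its favour. Once $\tau$ is a sufficiently large multiple of $\lambda R^{p-2}$, the evidence outweighs the prior. The DM's own posterior then sits at the scale $R$, and the large drift persists with no further penalty. The net addition to the cost is roughly
\[
\Pi R-\mathrm{const}\cdot\lambda^2R^{2p-2}/\gamma ,
\]
and the two terms balance at $p=3/2$. This argument is not used in the proofs. The main task is to show that no other scenario, for any prior, is substantially cheaper.

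\section{Finiteness of the value for arbitrary priors}\label{sec:general}

We begin with the scenarios that give lower bounds. Let $D$ be a bounded Borel set with $\pi(D)>0$, and let $\nu\triangleq\pi(\cdot\mid D)$. For $t>0$,
\begin{equation}\label{eq:ent}
\max\Big\{\cH(\nu\mid\pi_{t,y}),\ \frac t2\Big(M(t,y)-\frac yt\Big)^2\Big\}
\le-\log\pi(D)+\int\frac{(y-\theta t)^2}{2t}\,\nu(\rd\theta).
\end{equation}
To see this, put $\zeta(\theta)\triangleq(y-\theta t)^2/(2t)$ and $Z\triangleq\int e^{-\zeta}\rd\pi\le1$. The right-hand side equals $\cH(\nu\mid\pi_{t,y})-\log Z$. By Jensen's inequality,
$-\log Z=\cH(\pi_{t,y}\mid\pi)+\int\zeta\,\rd\pi_{t,y}\ge\zeta(M(t,y))$.

\begin{lemma}[Temporary Distortion]\label{lem:distort}
Let $0<\tau<T$, and let $(D_t)_{t<\tau}$ be a step function whose values are bounded Borel sets of positive prior mass. Let $\nu_t\triangleq\pi(\cdot\mid D_t)$ have mean $m_t$, and put $\hat Y_t\triangleq\int_0^tm_s\rd s+W_t$ for a Brownian motion $W$. Then, with $C$ as in \eqref{eq:low},
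\[
\liminf_{h\to0}V_h\ge b\int_0^\tau q_+m\,\rd t
+\E M(\tau,\hat Y_\tau)\,b\int_\tau^Tq_+\rd t
-\frac1\gamma\int_0^\tau\E\cH(\nu_t\mid\pi_{t,\hat Y_t})\,\rd t-C .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:distort}]
Let $\tau_h$ be the first grid time not below $\tau$. Apply \eqref{eq:gibbs} in \eqref{eq:rec}, using $\nu_{t_j}$ when $t_j<\tau$ and the posterior itself afterwards. Up to $\tau_h$, the resulting observation is $Y^h_t=\int_0^t\theta^h_s\rd s+W_t$, where $\theta^h$ takes independent values with laws $\nu_{t_j}$ on successive grid intervals. After $\tau_h$ it evolves as under $\Pp$, so its conditional mean has slope $M(\tau_h,Y^h_{\tau_h})$. From \eqref{eq:low} and $w_j\le h$,
\begin{equation}\label{eq:fixedh}
V_h\ge b\int_0^{\tau_h}q_+\E\theta^h\,\rd t
+\E M(\tau_h,Y^h_{\tau_h})\,b\int_{\tau_h}^Tq_+\rd t
-\frac h\gamma\sum_{t_j<\tau}\E\cH(\nu_{t_j}\mid\pi_{t_j,Y^h_{t_j}})-C .
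\end{equation}
The drift $\theta^h$ is bounded, and its integral has variance $O(h)$. Hence $Y^h_{t_j}\to\hat Y_t$ in probability whenever $t_j\to t\le\tau$ with $t_j\le\tau_h$. Both $M$ and the entropy are continuous in $(t,y)$ for $t>0$. By \eqref{eq:ent}, their values in \eqref{eq:fixedh} are bounded in $L^2$, uniformly in $h$ and $j\ge1$. The entropy at $j=0$ is $-\log\pi(D_0)$. We may therefore pass to the limit.
\end{proof}

For upper bounds, we show that certain straight lines are expensive for $Y$ to cross. The choice of lines is suggested by the characteristics of Burgers' equation \citep{Hopf}, whose backward viscous form is satisfied by $M$.

Let $\xi>0$ satisfy $G(0,\xi)<\infty$, and put $\pi_+\triangleq\pi([0,\infty))>0$. Then $\pi_{0,\xi}([0,\infty))\ge\pi_+$. Since $\sum_{n\ge1}1/(2n^2)<1$, there is a least integer $n=n(\xi)\ge1$ with $\pi_{0,\xi}([n-1,n))\ge\pi_+/(2n^2)$. In particular,
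\begin{equation}\label{eq:n}
\frac{\pi_+}{2n^2}\le e^{\xi n-G(0,\xi)}\,\pi([n-1,\infty)).
\end{equation}
Set $c_\xi\triangleq\log(2n^2/\pi_+)+T/2$.

The following estimates are deterministic. A \emph{path} is a pair consisting of $\eta\in L^1[0,T]$ and a continuous function $W$, such that $\Psi<\infty$. We write
\[
\bar Y_t\triangleq\int_0^t\eta_s\rd s,\qquad Y=\bar Y+W,\qquad W^*\triangleq\max_{t\le T}|W_t|,
\qquad I^\pm_t\triangleq I_t\mathbf 1_{\{\pm\eta_t>0\}}.
\]

\begin{lemma}[Crossing Inequality]\label{lem:cross}
Put $d_t\triangleq Y_t-\xi-nt$. Along every path, for $t>0$ and $z\ge0$,
\begin{equation}\label{eq:cross}
z(\eta_t-n)^+\le I_t^++\frac{(z+d_t)^2}{2t}+d_t^++c_\xi .
\end{equation}
Suppose, furthermore, that $0\le s\le s'\le T$ and $\Delta>0$ satisfy
\begin{equation}\label{eq:hyp}
\bar Y_s+W^*+\Delta\le\xi+ns,
\qquad
\int_s^{s'}I^+_t\rd t+c_\xi T<\frac{\Delta^2}{2}.
\end{equation}
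Then $\int_s^{s'}(\eta_t-n)^+\rd t<\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Completing the square gives
\[
e^{G(t,Y_t+z)-G(t,Y_t)}
=\frac{\int e^{(z+d_t)(\theta-n)-t(\theta-n)^2/2}\,\pi_{0,\xi}(\rd\theta)}
{\int e^{d_t(\theta-n)-t(\theta-n)^2/2}\,\pi_{0,\xi}(\rd\theta)} .
\]
The numerator is at most $e^{(z+d_t)^2/(2t)}$. Restricting to $[n-1,n)$ shows that the denominator is at least $e^{-d_t^+-c_\xi}$. So \eqref{eq:I} gives \eqref{eq:cross} when $\eta_t>n$. It is trivial otherwise.

Let $F(t)\triangleq\int_s^t(\eta_r-n)^+\rd r$. The first condition in \eqref{eq:hyp} implies $-d_t\ge\Delta-F(t)$. While $F<\Delta$, we may take $z=-d_t$ in \eqref{eq:cross} and obtain $(\Delta-F)\dot F\le I^++c_\xi$. If $F$ reached $\Delta$ by time $s'$, integration would contradict the second condition.
\end{proof}

Changing the signs of $\theta$, $\eta$ and $W$ gives a mirror statement involving $I^-$. We can now prove the first main result.

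\begin{theorem}\label{thm:general}
Let $\pi$ be any prior with a finite mean, and put $\Lambda\triangleq\min\{\lambda_+^2/\Pi_+,\ \lambda_-^2/\Pi_-\}$. Then
\[
\tfrac12\Lambda\le\gamma^*\le\tfrac{27}{2}\Lambda .
\]
More precisely, $\sup_hV_h\le V<\infty$ if $\gamma<\Lambda/2$, while $\lim_{h\to0}V_h=V=\infty$ if $\gamma>27\Lambda/2$. In particular, $V$ is finite for some (respectively, every) $\gamma>0$ if and only if $\int e^{\lambda|\theta|^{3/2}}\rd\pi<\infty$ for some (respectively, every) $\lambda>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Breakdown:} Let $\lambda>\lambda_+$. There are arbitrarily large integers $R$ with $\pi([R,R+1))\ge e^{-\lambda R^{3/2}}$, since otherwise $\lambda_+\ge\lambda$. Apply Lemma~\ref{lem:distort} with $D_t=[R,R+1)$ and $\tau=\frac92\lambda R^{-1/2}$. At $y=\hat Y_t$ with $t\le\tau\le1$, the right-hand side of \eqref{eq:ent} has expectation at most $\lambda R^{3/2}+1$. The entropy integral is therefore at most $\frac92\lambda^2R+o(R)$. Since $\E\hat Y_\tau\ge R\tau$, we also have
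\[
\E M(\tau,\hat Y_\tau)\ge R-\sqrt{2(\lambda R^{3/2}+1)/\tau}=\frac R3-o(R).
\]
Thus
\[
\liminf_{h\to0}V_h\ge\Big(\frac{\Pi_+}{3}-\frac{9\lambda^2}{2\gamma}-o(1)\Big)R .
\]
If $\gamma>27\lambda_+^2/(2\Pi_+)$, we choose $\lambda$ close to $\lambda_+$ and let $R\to\infty$, which gives $V_h\to\infty$. The lower tail is symmetric, and Lemma~\ref{lem:compare} gives $V=\infty$.

\textbf{Finiteness:} Suppose $\Lambda>0$, and fix $0<\lambda<\lambda'<\lambda_+$. We have $G(0,\xi)\ge0$ by Jensen's inequality, and $\pi([n-1,\infty))\le Ce^{-\lambda'(n-1)^{3/2}}$. So \eqref{eq:n} implies that either $n\le C$ or $\lambda n^{3/2}\le\xi n$. For large $\xi$, it follows that
\[
n(\xi)\le\xi^2/\lambda^2,\qquad c_\xi=O(\log\xi).
\]

Fix $\epsilon>0$, and choose $\delta\in(0,T)$ with $e^{\rho\delta}\le1+\epsilon$. Given a path, put $\Psi_\pm\triangleq\int_0^Te^{-\rho t}I_t^\pm\rd t$ and
\[
\Delta\triangleq\max\Big\{\Delta_0,\ W^*/\epsilon,\ (1+\epsilon)\sqrt{2\Psi_+}\Big\},
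\qquad \xi\triangleq(1+\epsilon)\Delta .
\]
Then $W^*+\Delta\le\xi$ and $\int_0^\delta I^+\rd t\le\Delta^2/(2+2\epsilon)$. For a sufficiently large constant $\Delta_0$, condition \eqref{eq:hyp} therefore holds on $[0,\delta]$. Hence $F(t)\triangleq\int_0^t(\eta_r-n)^+\rd r$ satisfies $F(\delta)\le\xi$.

For $t\ge\delta$, take $z=\xi+|d_t|$ in \eqref{eq:cross}. As $z+d_t=\xi+2d_t^+\le2z$ and $d_t\le F(t)$, division by $z$ gives
\[
\dot F\le\frac{I^++c_\xi}{\xi}+\frac{\xi+2F}{\delta}+1 .
\]
Since $\int_0^TI^+\rd t\le e^{\rho T}\xi^2$, Gronwall's lemma yields $F(T)\le C\xi$. Consequently,
\[
b\int_0^Tq_+\eta^+\rd t\le\frac{\Pi_+\xi^2}{\lambda^2}+C\xi
\le\frac{2(1+\epsilon)^5\Pi_+}{\lambda^2}\Psi_++C\big(1+(W^*)^2\big).
\]
Add the mirror estimate and use $\Psi_++\Psi_-\le\Psi$. If $\gamma<\Lambda/2$, the auxiliary parameters can be chosen so that $\Sigma\le\Psi/\gamma+C(1+(W^*)^2)$ along every path. Every scenario has $\E^\Q(W^*)^2\le4T$, so \eqref{eq:up} gives $V<\infty$. Lemma~\ref{lem:compare} completes the proof.
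\end{proof}

The exponent does not depend on the inventory having constant coefficients.

\begin{proposition}\label{prop:diffusion}
Suppose instead that $\rd X=\alpha(X)\rd t+\sigma(X)\rd Y+\rd L-\rd U$, where $\alpha$ and $\sigma$ are Lipschitz, $\sigma\in C^1$ and $\inf\sigma>0$. Let $f\ge0$ be continuous with $\liminf_{|z|\to\infty}f(z)/|z|>0$. Then there are $c_1,c_2\in(0,\infty)$, independent of the prior, such that
\[
c_1\min\{\lambda_+,\lambda_-\}^2\le\gamma^*\le c_2\min\{\lambda_+,\lambda_-\}^2 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:diffusion}]
It\^o's formula for the Lipschitz function $z\mapsto\int_0^z\rd z'/\sigma(z')$ gives
\[
|Y_t|\le C\Big(1+|X_t|+\int_0^T|X_s|\rd s+L_T+U_T\Big).
\]
Integrating, we get $K^A\ge c\int_0^T|Y_t|\rd t-C$ for some $c>0$. This implies \eqref{eq:low} with $bq_\pm$ replaced by $c(T-t)$.

Next, reflect $X$ at $\pm(|x|+1)$. It\^o's formula for $X^2$ gives $L_T+U_T\le C+\int_0^TH\,\rd Y$ with $H$ bounded. This implies \eqref{eq:up} with $bq_\pm$ replaced by a constant $c'$.

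Neither $c$ nor $c'$ depends on $\pi$, and centring the prior changes only the additive constants. The two halves of the proof of Theorem~\ref{thm:general} use the inventory only through \eqref{eq:low} and \eqref{eq:up}, respectively, so they apply unchanged.
\end{proof}

\section{Rescaling and characterisation of the sharp constants}\label{sec:regular}

We return to the model of Section~\ref{sec:model}. Throughout this section we impose the following condition.

\begin{assumption}\label{ass:tail}
There are $p\in(1,2)$ and $\lambda>0$ such that $-\log\pi([R,\infty))\sim\lambda R^p$ and $-\log\pi((-\infty,-R])\sim\lambda R^p$ as $R\to\infty$.
\end{assumption}

Put $\beta\triangleq2p-2$. The large-scale counterparts of $G$ and $I$ are
\[
g(t,y)\triangleq\sup_{v}\Big\{vy-\frac{tv^2}{2}-\lambda|v|^p\Big\},
\qquad
i(t,y,v)\triangleq\lambda|v|^p+\frac{tv^2}{2}-vy+g(t,y)\ge0 .
\]
The function $g(t,\cdot)$ is convex and $C^1$. Its derivative is the maximising $v$, which equals $k$ on the line
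\[
y=\varphi_k(t)\triangleq p\lambda\,\mathrm{sgn}(k)|k|^{p-1}+kt .
\]
We call $\int_0^\tau i(t,y(t),\dot y(t))\rd t$ the \emph{action} of an absolutely continuous curve $y$. Taking $\lambda=1$, we define
\begin{equation}\label{eq:kappa}
\kappa_p\triangleq\inf\Big\{\int_0^\tau i(t,y(t),\dot y(t))\,\rd t:\ \tau>0,\ y(0)=0,\ y(\tau)=p+\tau\Big\}.
\end{equation}

\begin{lemma}[Rescaling]\label{lem:scale}
\leavevmode
\begin{enumerate}
\item[(a)] We have $p^2/2\le\kappa_p<\infty$ and $\kappa_{3/2}<3$. For $k\ne0$, the infimal action of curves from the origin to the line $\varphi_k$ is $\kappa_p\lambda^2|k|^\beta$.
\item[(b)] As $R\to\infty$, $g_R(t,y)\triangleq R^{-p}G(R^{p-2}t,R^{p-1}y)$ converges to $g$ locally uniformly on $[0,\infty)\times\mathbb R$.
\item[(c)] As $R\to\infty$, $n(p\lambda R^{p-1})\sim R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
(a) Take $\lambda=1$ and $r(t)\triangleq p+t-y(t)$. By the definition of $g$, its convexity and $\partial_yg(t,p+t)=1$,
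\[
i(t,y,\dot y)\ge r\dot y-g(t,y+r)+g(t,y)\ge r(\dot y-1)=-r\dot r .
\]
Integration gives $\kappa_p\ge p^2/2$. The curve $y(t)=3t$ shows that $\kappa_p<\infty$. For $p=3/2$, it reaches the line at $\tau=3/4$, and $g(t,y)\le g(0,y)=4|y|^3/27$. Hence
\[
\kappa_{3/2}\le\int_0^{3/4}\Big(3\sqrt3-\frac{9t}{2}+4t^3\Big)\rd t<3 .
\]
The last claim follows by symmetry, on multiplying time by $\lambda|k|^{p-2}$ and space by $\lambda|k|^{p-1}$.

(b) Assumption~\ref{ass:tail} gives $R^{-p}\log\pi(RD)\to-\lambda\inf_{v\in D}|v|^p$ for every non-degenerate interval $D$. So $\theta/R$ satisfies a large deviation principle with speed $R^p$ and rate $\lambda|v|^p$. Varadhan's lemma \citep[Theorem 4.3.1]{DZ} gives pointwise convergence. Its moment condition follows from $\int e^{\lambda|\theta|^p/2}\rd\pi<\infty$ and $p>1$. The convergence is locally uniform because $g_R$ is monotone in $t$ and convex in $y$, and $g$ is continuous.

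(c) By (b), $G(0,p\lambda R^{p-1})\sim(p-1)\lambda R^p$. With $v=n/R$, inequality \eqref{eq:n} gives $(1-\epsilon)v^p\le pv-(p-1)+o(1)$ for every $\epsilon>0$. Thus $v$ is bounded, and its limit points satisfy $v^p-pv+p-1\le0$. By strict convexity, the only solution is $v=1$.
\end{proof}

The next two lemmas show that the penalty needed to establish a lasting drift $R$ is asymptotically $\kappa_p\lambda^2R^\beta$.

\begin{lemma}[Sharp Lower Bound]\label{lem:sharplow}
For every $\epsilon>0$ there is $R_0$ such that, for all $R\ge R_0$ and $\gamma>0$,
\[
\liminf_{h\to0}V_h\ge(1-\epsilon)\Pi R-(\kappa_p\lambda^2+\epsilon)R^\beta/\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sharplow}]
By symmetry, assume $\Pi=\Pi_+$. Choose a curve from the origin with $y(\tau_0)=\varphi_1(\tau_0)$ and action below $\kappa_p\lambda^2+\epsilon$. Its action equals
\[
\int_0^{\tau_0}\Big(\lambda|\dot y|^p+\frac{t\dot y^2}{2}+g(t,y)\Big)\rd t-\frac{y(\tau_0)^2}{2},
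\]
which is continuous in $\dot y\in L^p(\rd t)\cap L^2(t\,\rd t)$. We may therefore take $\dot y$ to be a step function, adding a small constant to preserve the endpoint.

Apply Lemma~\ref{lem:distort} with $\tau=R^{p-2}\tau_0$ and
\[
D_{R^{p-2}t}\triangleq R\,[\dot y(t)-\delta_R,\ \dot y(t)+\delta_R].
\]
Here $\delta_R\to0$ so slowly that $-R^{-p}\log\pi(D_{R^{p-2}t})\to\lambda|\dot y(t)|^p$ for each of the finitely many values of $\dot y$. By Brownian scaling, $R^{1-p}\hat Y_{R^{p-2}t}$ has the law of $y(t)+o(1)+R^{-p/2}W_t$. For $\nu=\pi(\cdot\mid D)$, we have
\[
\cH(\nu\mid\pi_{s,z})=-\log\pi(D)+\int\Big(\frac{s\theta^2}{2}-\theta z\Big)\nu(\rd\theta)+G(s,z).
\]
By Lemma~\ref{lem:scale}(b), the entropy at time $R^{p-2}t$, divided by $R^p$, thus tends to $i(t,y(t),\dot y(t))$. By \eqref{eq:ent}, this ratio is dominated by $C+W_t^2/t$. Hence the entropy integral, divided by $R^\beta$, tends to the action of $y$.

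By convexity, $\partial_yg_R(\tau_0,\cdot)\to\partial_yg(\tau_0,\cdot)$ locally uniformly. So $M(\tau,\hat Y_\tau)/R\to1$ in probability. This ratio is bounded in $L^2$ by \eqref{eq:ent}, and its mean therefore tends to $1$. Finally, $\tau\to0$ and $\int_0^\tau q_+m\,\rd t=O(R^{p-1})$, which proves the claim.
\end{proof}

\begin{lemma}[Sharp Upper Bound]\label{lem:sharpup}
For every $\epsilon>0$ there is $C$ such that, along every path,
\[
\Sigma\le(1+\epsilon)\Pi\Big(\frac{\Psi}{\kappa_p\lambda^2}\Big)^{1/\beta}+C\big(1+(W^*)^{2/\beta}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sharpup}]
Suppose not, and define $R$ by $\Sigma=(1+\epsilon)\Pi R$. Then there is a sequence of paths along which
\[
R\to\infty,\qquad\Psi\le\kappa_p\lambda^2R^\beta,\qquad W^*=o(R^{p-1}).
\]
Fix $C_1>0$ with $C_1^2>2e^{\rho T}\kappa_p\lambda^2$, and put $\Delta\triangleq C_1R^{p-1}$. If $\xi$ is a constant multiple of $R^{p-1}$, Lemma~\ref{lem:scale}(c) gives $n=O(R)$ and $c_\xi=O(\log R)$. The second condition in \eqref{eq:hyp} then holds on $[0,T]$ for large $R$. Lemma~\ref{lem:cross} with $s=0$ and $\xi=2\Delta$, together with its mirror statement, gives
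\begin{equation}\label{eq:apriori}
\int_0^t|\eta_r|\,\rd r\le C(R^{p-1}+Rt),\qquad t\le T .
\end{equation}

\textbf{Early times:} Fix $\delta\in(0,\epsilon/2)$ and $\tau_0\triangleq2C_1/\delta$. On $[0,\tau_0]$, set
\[
y_R(t)\triangleq R^{1-p}\bar Y_{R^{p-2}t},\qquad\tilde y_R(t)\triangleq R^{1-p}Y_{R^{p-2}t}.
\]
These curves are uniformly bounded by \eqref{eq:apriori}, and their difference tends to zero uniformly. For every bounded measurable function $z$, definition \eqref{eq:I} gives
\begin{equation}\label{eq:test}
\int_0^{\tau_0}\big(z\dot y_R-g_R(t,\tilde y_R+z)+g_R(t,\tilde y_R)\big)\rd t
\le R^{-\beta}\int_0^{R^{p-2}\tau_0}I_t\,\rd t\le\kappa_p\lambda^2+o(1).
\end{equation}
The choice $z=r\,\mathrm{sgn}(\dot y_R)\mathbf 1_D$ yields $r\int_D|\dot y_R|\rd t\le C+C_r|D|$ for each $r>0$ and Borel set $D$. Thus $(\dot y_R)$ is uniformly integrable. Along a subsequence, $y_R\to y$ uniformly and $\dot y_R\to\dot y$ weakly in $L^1$.

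Pass to the limit in \eqref{eq:test} with $z(t)=(\varphi_{\dot y(t)}(t)-y(t))\mathbf 1_{\{|\dot y(t)|\le r\}}$. The limiting integrand is $i(t,y,\dot y)\mathbf 1_{\{|\dot y|\le r\}}$. Letting $r\to\infty$, we see that $y$ has action at most $\kappa_p\lambda^2$. Define $k$ by $y(\tau_0)=\varphi_k(\tau_0)$. Lemma~\ref{lem:scale}(a) gives $|k|\le1$.

\textbf{Later times:} Take $s=R^{p-2}\tau_0$, $k'=k^++\delta$ and $\xi=p\lambda(k'R)^{p-1}$. Then $n\sim k'R$, and for large $R$,
\[
\xi+ns-\bar Y_s-W^*=R^{p-1}\big(\varphi_{k'}(\tau_0)-\varphi_k(\tau_0)+o(1)\big)
\ge R^{p-1}(\delta\tau_0+o(1))\ge\Delta .
\]
Lemma~\ref{lem:cross} gives $\int_s^T(\eta-n)^+\rd t=o(R)$, while \eqref{eq:apriori} gives $\int_0^s|\eta|\rd t=o(R)$. Hence $b\int_0^Tq_+\eta^+\rd t\le\Pi_+(k^++\delta)R+o(R)$. Adding the mirror estimate, we get $\Sigma\le\Pi(1+2\delta)R+o(R)$. This contradicts the definition of $R$.
\end{proof}

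\begin{theorem}\label{thm:regular}
Let Assumption~\ref{ass:tail} hold.
\begin{enumerate}
\item[(i)] If $1<p<3/2$, then $V=\infty$ for every $\gamma>0$. Nevertheless, every $V_h$ is finite, and as $h\to0$,
\[
V_h\sim\sup_{R\ge0}\Big\{\Pi R-\frac{h\lambda R^p}{\gamma}\Big\}
=\frac{p-1}{p}\,\Pi\Big(\frac{\gamma\Pi}{p\lambda h}\Big)^{1/(p-1)} .
\]
\item[(ii)] If $p=3/2$, then
\[
\gamma^*=\kappa_{3/2}\lambda^2/\Pi,\qquad\text{where}\quad9/8\le\kappa_{3/2}<3 .
\]
As $h\to0$, $V_h$ stays bounded if $\gamma<\gamma^*$ and tends to infinity if $\gamma>\gamma^*$.
\item[(iii)] If $3/2<p<2$, then $V<\infty$ for every $\gamma$, and as $\gamma\to\infty$,
\[
V\sim\sup_{R\ge0}\Big\{\Pi R-\frac{\kappa_p\lambda^2R^{\beta}}{\gamma}\Big\}
=\frac{\beta-1}{\beta}\,\Pi\Big(\frac{\gamma\Pi}{\beta\kappa_p\lambda^2}\Big)^{1/(2p-3)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
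\textbf{Parts (ii) and (iii):} Lemma~\ref{lem:sharpup} and \eqref{eq:up} give
\[
V\le\sup_{R\ge0}\big\{(1+\epsilon)\Pi R-\kappa_p\lambda^2R^\beta/\gamma\big\}+C,
\]
with $C$ independent of $\gamma$. Lemmas~\ref{lem:compare} and~\ref{lem:sharplow} give the matching lower bounds. In (ii), where $\beta=1$, we let $R\to\infty$. In (iii), we take the maximiser of the expression in the statement, which tends to infinity with $\gamma$. As $\epsilon$ is arbitrary, both parts follow.

\textbf{Part (i), lower bound:} Assume $\Pi=\Pi_+$ by symmetry, and take $R=(\gamma\Pi/(p\lambda h))^{1/(p-1)}$. Since $p<3/2$, we have $R^p/h=o(R^2)$. Use \eqref{eq:fixedh} with $\tau=h$ and $D_0=[R,(1+\epsilon)R]$. By \eqref{eq:ent},
\[
\E\big(M(h,Y^h_h)-Y^h_h/h\big)^2\le\epsilon^2R^2+o(R^2).
\]
Hence $V_h\ge(1-\epsilon-o(1))\Pi R-(1+o(1))h\lambda R^p/\gamma$, as required. Lemma~\ref{lem:compare} then gives $V=\infty$.

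\textbf{Part (i), upper bound:} Fix $\epsilon\in(0,1)$. Given a path, put $k\triangleq\bar Y_h/h$, $\Psi'\triangleq\int_h^Te^{-\rho t}I_t\rd t$ and
\[
\Delta\triangleq C_1\big(h^{-1}+W^*+\sqrt{\Psi'}+\sqrt{|k|}\big),\qquad
R\triangleq k^++\frac{2\Delta}{h},\qquad
\xi\triangleq p\lambda\big((1+\epsilon)R\big)^{p-1}.
\]
If the constant $C_1$ is large enough, Lemma~\ref{lem:scale}(c) gives $R\le n\le(1+2\epsilon)R\le9\Delta^2$, so $c_\xi=O(\log\Delta)$. Moreover, $\bar Y_h+W^*+\Delta\le nh$ and $\int_h^TI_t\rd t\le e^{\rho T}\Delta^2/C_1^2$. Enlarging $C_1$ if necessary, we obtain \eqref{eq:hyp} on $[h,T]$. Lemma~\ref{lem:cross}, its mirror statement and Young's inequality yield
\[
b\int_h^T(q_+\eta^++q_-\eta^-)\rd t
\le(1+2\epsilon)\Pi|k|+\frac{C\Delta}{h}
\le(1+3\epsilon)\Pi|k|+\frac{\Psi'}{\gamma}+\frac{C(1+W^*)}{h^2}.
\]

Now use the scenario built in the proof of Lemma~\ref{lem:compare} for a truncation of $K^{A^\circ}$. In it, $\E^\Q|k|\le h^{-1}\E^\Q\int_0^h|\eta|\rd t\le\int|\theta|\rd\nu_0$. By \eqref{eq:chain}, the terms with $j\ge1$ in \eqref{eq:dual} absorb $\E^\Q\Psi'/\gamma$. With $\Pi'\triangleq(1+3\epsilon)\Pi+Ch$, inequalities \eqref{eq:up} and \eqref{eq:gibbs} give
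\[
K_0\le\Pi'\int|\theta|\,\rd\nu_0-\frac{w_0}{\gamma}\cH(\nu_0\mid\pi)+\frac{C}{h^2}
\le\frac{w_0}{\gamma}\log\int e^{\gamma\Pi'|\theta|/w_0}\rd\pi+\frac{C}{h^2}.
\]
This bound is finite and independent of the truncation, so it also holds for $V_h$. By Lemma~\ref{lem:scale}(b) and $w_0\sim h$, its first term is asymptotic to $\sup_R\{\Pi'R-h\lambda R^p/\gamma\}$. The second term is negligible, because $1/(p-1)>2$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Comparative statics of the breakdown point}\label{sec:cs}

\subsection{Comparative statics of the model parameters}

Under Assumption~\ref{ass:tail} with $p=3/2$, the inventory enters $\gamma^*$ only through $\Pi$. The breakdown point is therefore non-increasing in the volatility, the horizon and each of the four cost coefficients. It increases with the discount rate, and does not depend on $a$ or $x$.

\citet{AT} use $\rho=b=0.2$, $\ell=u=2$, $\check c=\hat c=1$, $T=20$ and a prior variance of $0.1$. These values give $\Pi\approx1.95$. A density proportional to $e^{-\lambda|\theta|^{3/2}}$ has variance $\lambda^{-4/3}/\Gamma(2/3)$, which equals $0.1$ when $\lambda^2\approx20.07$. Theorem~\ref{thm:regular}(ii) then gives $11<\gamma^*<31$. At $\gamma=40$, the value is thus finite under the Gaussian prior and infinite under this one.

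\subsection{Comparative statics of the shape of the prior}

Some gap between the constants in Theorem~\ref{thm:general} is unavoidable, because $\lambda_\pm$ do not determine $\gamma^*$.

\begin{proposition}\label{prop:gap}
Let $\pi$ be proportional to $\delta_0+\sum_{j\ge1}e^{-(j!)^{3/2}}(\delta_{j!}+\delta_{-j!})$. Then $\lambda_\pm=1$ and $\gamma^*\le1/\Pi$. The prior with density proportional to $e^{-|\theta|^{3/2}}$ also has $\lambda_\pm=1$, but its breakdown point is at least $9/(8\Pi)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The values of $\lambda_\pm$ are immediate, and the last claim follows from Theorem~\ref{thm:regular}(ii). For the atomic prior, define $g_R$ with $p=3/2$ and let $R=j!\to\infty$. Smaller atoms have $|\theta|/R\le1/j$. Larger atoms have $|\theta|/R\ge j+1$ and are negligible. Hence $g_R(t,y)\to\max\{0,|y|-t/2-1\}$ locally uniformly.

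Assume $\Pi=\Pi_+$, and apply Lemma~\ref{lem:distort} with $D_t=\{R\}$ and $\tau=3R^{-1/2}$. The rescaled observation tends to $y(t)=t$. The rescaled entropy tends to $(1-t/2)^+$, whose integral is $1$. Near $(3,3)$, the limit of $g_R$ has slope $1$ in $y$. Using \eqref{eq:ent} as in the proof of Lemma~\ref{lem:sharplow}, we obtain $\liminf_{h\to0}V_h\ge(\Pi-1/\gamma-o(1))R$. So $V=\infty$ for $\gamma>1/\Pi$.
\end{proof}

\section{Conclusion}\label{sec:end}

We have identified the priors for which the smooth ambiguity inventory problem, with untruncated beliefs, has a finite value at some or at every level of ambiguity aversion. Tails of order $\exp(-|\theta|^{3/2})$ mark the limit. Learning is responsible for this exponent: a short distortion of the drift changes the DM's posterior for the rest of the horizon. For tail exponents between $1$ and $3/2$, every discrete-time problem has a finite value, but these values diverge as the step shrinks.

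Several questions remain. We have not decided whether the value is finite at $\gamma=\gamma^*$, and we have no closed form for the constant in \eqref{eq:kappa}. We do not claim that the constants $1/2$ and $27/2$ are optimal. Finally, our results concern the size of the value. Theorem~\ref{thm:general} identifies the non-Gaussian priors for which one can go on to study the Hamilton--Jacobi--Bellman equation and the optimal barriers.

\end{document}
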